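# Sharp Polynomial Convergence Rates for Random Forests of Linear Model Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** RaFFLE is a random forest whose base learners are PILOT linear model trees. On additive data of bounded variation its known error bound is of order $1/\log n$, and requires a tuned depth. We find its worst-case rate when the trees are grown on bootstrap samples and stopped by their own BIC rule. The predictors are fixed in number and have a smooth positive density, so they may be dependent. Suppose that $d$ components are nonlinear and that every node tries all predictors, which is the default. The worst-case mean squared error is then $n^{-1/(d+1)+o(1)}$ for components of bounded variation, and $n^{-8/(3d+9)+o(1)}$ when their derivatives have bounded variation. Both exponents are exact for any number of trees. The same algorithm attains $n^{-4/(d+4)+o(1)}$ for convex Lipschitz components and $n^{-1+o(1)}$ for piecewise linear ones. We also prove a polynomial rate under feature sampling.

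*Keywords:* Additive Models; BIC; Convergence Rates; Linear Model Trees; Random Forests.

## 1 Introduction

A regression random forest (Breiman, 2001) averages trees that are grown greedily on bootstrap samples. The usual CART trees are piecewise constant, so they need many splits to follow a linear trend. Raymaekers et al. (2025) replaced them by the PILOT trees of Raymaekers et al. (2024) and called the resulting forest RaFFLE. A PILOT tree fits univariate models to its current residuals. A Bayesian Information Criterion (BIC) decides which model to fit and when to stop.

Raymaekers et al. (2025) give two guarantees. Their Theorem 2 states consistency for additive functions of bounded variation. The underlying bound is of order $1/K$ at depth $K\le\log_2 n$, and so is at best $1/\log n$. Their Theorem 4 gives a rate arbitrarily close to $1/n$ on linear data. It needs extra stopping rules, one of which forbids splitting any node whose volume is below a fixed constant.

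The literature on CART has a similar gap. Scornet et al. (2015) proved consistency for additive models, and Klusowski and Tian (2024) obtained the rate $1/\log n$. Chi et al. (2022) and Mazumder and Wang (2023) derived polynomial rates under the sufficient impurity decrease condition, which asks that some split remove a fixed fraction of the variance of the regression function in every box. Under this condition and further structural ones, Xu et al. (2026) proved nearly minimax pointwise rates for CART with a stopping threshold above the noise level. No fixed fraction works for all functions of bounded variation, and the BIC threshold need not exceed the noise level. In other directions, Tan et al. (2022) gave lower bounds for honest piecewise constant trees, and Friedberg et al. (2021) analyzed local linear forests with honest, regular splits.

In this paper we replace the logarithmic bound for RaFFLE by polynomial rates, with no impurity decrease condition, depth tuning or pruning. Let $d$ be the number of nonlinear components. Up to a factor $n^{o(1)}$, the rates under the default choice of trying all predictors are as follows.

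| Nonlinear components | Mean squared error | Result |
|---|---|---|
| bounded variation | $n^{-1/(d+1)}$ | upper and lower bound |
| derivative of bounded variation | $n^{-8/(3d+9)}$ | upper and lower bound |
| Lipschitz, and convex or concave | $n^{-4/(d+4)}$ | upper bound |
| piecewise linear, or none | $n^{-1}$ | upper bound |

Linear components do not affect the exponent, even when the predictors are dependent. The price is that we fix the dimension and require a smooth design density and nondegenerate noise. The earlier consistency theorem does not make these three assumptions.

Section 2 specifies the algorithm. Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Methodology

### 2.1 PILOT trees

We observe $n$ independent copies of $(X,Y)\in[0,1]^p\times[-B,B]$, and write $f(X)=\mathbb E[Y|X]$ and $\xi=Y-f(X)$. A *node* $(T,\ell)$ consists of a box $T=I_1\times\dots\times I_p$ and an affine prediction $\ell$. The root is the unit cube with the mean response.

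In a node with $t$ cases, four types of model are fitted to $Y-\ell$ by least squares:

- CON, a constant ($\nu=1$);
- LIN, an affine function of one predictor ($\nu=2$);
- PCON, a constant on each side of a split of one predictor ($\nu=5$);
- PLIN, an affine function of the split predictor on each side ($\nu=7$).

For a fixed $0<\alpha\le1$, the selected fit $\phi$ minimizes
$$t\log(\mathrm{RSS}/t)+(1+\alpha(\nu-1))\log t ,$$
with ties broken arbitrarily. CON makes the node a leaf. LIN gives one child with the same box, and the other two models give two children. The prediction in a child is $\ell+\phi$, so the residuals have mean zero in every node.

Fixed minimal node sizes are allowed. We only use that a model is available whenever each of its pieces holds $n_0$ distinct cases. The depth limits are removed. To ensure termination we allow at most $n$ non-CON fits on a path.

### 2.2 The forest

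Each of the $M$ trees is grown on $n$ cases drawn with replacement, and its final prediction $\hat f$ is clipped to $[-B,B]$. The forest $\hat f_M$ is the average of the trees. The software also clips intermediate predictions. We do not model this, so the prediction within a node is affine, as in Section 3.2 of Raymaekers et al. (2025).

Each node tries a random set of $q$ predictors. Until Section 3.3 we take $q=p$, as in the default version of RaFFLE.

## 3 Theoretical results

We assume the following throughout.

- **Condition 1:** The dimension $p$ is fixed, and $X$ has a positive density $\rho\in C^2([0,1]^p)$.
- **Condition 2:** $|Y|\le B$ and $\mathrm{Var}(Y|X)\ge\sigma^2>0$ almost surely.

The class $\mathcal F_\beta(d,H)$ consists of the functions $f=\sum_jf_j(x_j)$ with at most $d$ nonaffine components. For $\beta=1$ these components have total variation at most $H$. For $\beta=2$ they are primitives of such functions. We denote by $\mu_j$ the variation measure of $f_j$, respectively $f_j'$, and set $\mu_j=0$ for affine components. It is always evaluated on the interior of an interval.

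Let $P$ be the law of $(X,Y)$ and $P_n$ the empirical law of one bootstrap sample. The $L^2$ norms are $\|\cdot\|$ and $\|\cdot\|_n$, and a subscript $A$ restricts them to a box $A$, whose volume is $|A|$. The *gain* of a fit is $\|\phi\|_n^2$. We write $\Pi_A$, $\Pi_A^j$ and $\Pi_A^0$ for the $L^2(P)$ projections on the functions that vanish outside $A$ and on $A$ are affine, affine in $x_j$ alone, and constant. Hats denote the projections in $L^2(P_n)$.

An *end interval* of $I_j$ is a subinterval that shares an endpoint with it. For $J\subset I_j$ put $T_J=\{x\in T:x_j\in J\}$. In a node we set $r=f-\ell$ and $\omega=1+\sup_T|\ell|$, and define $g\ge0$ by
$$g^2|T|=\sup_{j,J}\big(\|\Pi^j_{T_J}r\|^2+\|\Pi^j_{T\setminus T_J}r\|^2\big),$$
where $J$ ranges over end intervals. This is the best population gain.

Fix a small $\epsilon>0$ and put
$$\lambda=\frac{\log n}{n},\qquad\delta=n^{-\epsilon},\qquad\tau=\lambda/\delta^2,\qquad\theta=\frac{\beta}{\beta+1}.$$
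A box or node is *large* if $|T|\ge\tau$, and *small* otherwise. A large node is *strong* if $g^2|T|\ge\tau$.

The constants $c,C$ and those in $\lesssim$ and $\asymp$ may depend on $p,\alpha,n_0,B,\sigma,H,\epsilon$, $\min\rho$ and $\|\rho\|_{C^2}$. The constant in $O(\epsilon)$ depends only on $p$. We take $n$ sufficiently large.

Rescaling a box to the unit cube shows that $\|a\|_A^2\asymp|A|\sup_A|a|^2$ for affine $a$, and that $\|\Pi_Ah\|\asymp\max_j\|\Pi_A^jh\|$. Consequently
$$\|\Pi_Tr\|\lesssim g\sqrt{|T|},\qquad\omega\asymp1+g.\tag{1}$$

### 3.1 Convergence rates on additive data

We start with the sampling error. Let $\mathrm{disc}(S)$ be the supremum of $|(P_n-P)\psi1_A|$ over boxes $A\subset S$ and $\psi\in\{1,Y,Y^2,\xi\}$. Given $0<\kappa\le1$, call a box $S$ *loud* if $\mathrm{disc}(S)>\kappa\sqrt{\lambda(|S|+\lambda)}$.

**Lemma 1.** *There is an event $\Omega$ of probability $1-O(n^{-2})$ with the following properties. The constants in (a) and (b) do not depend on $\kappa$ or $\epsilon$.*

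*(a) On $\Omega$, every box has $\mathrm{disc}(S)\le C\sqrt{\lambda|S|}+\lambda$. Every large box has $\|f-\Pi_Tf\|_{n,T}^2\lesssim\|f-\Pi_Tf\|_T^2+\lambda$.*

*(b) Let $S\subset T$ be boxes and $\Pi\in\{\Pi_S,\Pi_S^j,\Pi_S^0\}$. Let $Z=Y-\ell$ with $\ell$ affine, or let $Z=\xi$ and $\omega=1$. On $\Omega$,*
$$\big|\,\|\hat\Pi Z\|_n-\|\Pi Z\|\,\big|\lesssim\omega\sqrt\lambda ,$$
*and $\lambda$ can be replaced by $\kappa\lambda$ if $S$ is not loud. If $|S|\ge C\lambda$, the two norms are equivalent on affine functions on $S$, and $\|\hat\Pi Z-\Pi Z\|\lesssim\omega\sqrt\lambda$.*

*(c) Fix $m\ge1$ and any $\eta>0$ that is small enough in terms of $\kappa$. For each nonrandom box $R$, the probability that $\Omega$ holds and $R$ contains $m$ disjoint loud boxes $S$ with $|S|+\lambda\ge n^{-3\eta}|R|$ is at most $n^{-\eta m}$.*

Appendix A contains the proofs for this subsection. The next lemma describes one BIC step.

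**Lemma 2.** *On $\Omega$ the following holds in every large node.*

*(a) If CON is selected then $g^2|T|\lesssim\lambda$. Otherwise $\|\phi\|_n^2\ge c\,\omega^2\log(n|T|)/n$ with $c$ independent of $\epsilon$, and $\|\phi\|_n\gtrsim\|\hat\Pi_T(Y-\ell)\|_n$.*

*(b) If the node is strong then $\omega\sqrt\lambda\lesssim\delta g\sqrt{|T|}$ and $g^2|T|\lesssim1$, and CON is not selected. The selected predictor $j$ and the children $T'$ satisfy*
$$\sum_{T'}\|\Pi^j_{T'}r\|^2\ge(1-C\delta)g^2|T| .$$
*Each large child has $\|\phi-\Pi^j_{T'}r\|_{T'}\lesssim\delta g\sqrt{|T|}$.*

The BIC can accept splits that are due to noise. Nevertheless the unpruned tree is nearly as good as any of its prunings. This does not require additivity.

**Theorem 1.** *With probability $1-O(n^{-2})$ the following holds for every pruning of the tree. Let $L$ be its number of leaves and $\mathcal E$ the sum of $\|r\|_T^2$ over its large leaves. Then the full tree splits $O(L+\mathcal E/\lambda)$ large nodes, and*
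$$\|\hat f-f\|^2\lesssim n^{2\epsilon}(\mathcal E+\lambda L).$$

It remains to find a good pruning. From now on $f$ is additive. In a node we write $r=r_0+\sum_kr_k(x_k)$ with $\int_{I_k}r_k=0$, and $m_j(x_j)=\mathbb E[r\mid X_j=x_j,X\in T]$. The next lemma shows that dependent predictors cannot mask each other.

**Lemma 3.** *In every node the following holds.*

*(a) We have $|r_0|\lesssim g$, and $|\int_Jr_k|\lesssim g|I_k|$ for all intervals $J\subset I_k$. For end intervals, $|\int_Jr_k|\lesssim g\sqrt{|J||I_k|}$.*

*(b) The function $m_j-r_j$ and its derivative are $O(g)$ on $I_j$.*

*(c) Let $T'\subset T$ be a box with $|T'|\ge(1-\zeta)|T|$, and let $a$ be affine with $\sup_T|a|\le1$. Then $|P\,ra1_{T\setminus T'}|\lesssim\sqrt\zeta\,g|T|$.*

*(d) If $f\in\mathcal F_\beta(d,H)$ then $\|r\|_T^2\lesssim|T|\big(g^2+\sum_k(g^2\mu_k(I_k))^\theta\big)$.*

For $\beta=1$, part (d) is a local population version of the gain bound of Klusowski and Tian (2024).

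With dependent predictors, a fit on one predictor disturbs the slopes of the others, and repairing them can cause further splits. Consider a path $(T_i,\ell_i)$ down the tree. We call step $i$ a *correction* if node $i$ is strong, $T_{i+1}$ is large, and $\|\ell_{i+1}-\ell_i\|_{T_{i+1}}\ge\frac12g_i\sqrt{|T_i|}$.

**Lemma 4.** *On $\Omega$, every path has $O(\log^2n)$ corrections.*

For $0<g_*\le1$, let $\mathcal T_*$ be the pruning that stops at the first nodes that are not strong or have $g<g_*$.

**Lemma 5.** *Suppose that each $f_j$ is uniformly within $\delta g_*$ of a piecewise affine function with $N_j$ pieces, except at the breakpoints. On $\Omega$, the tree $\mathcal T_*$ has at most $n^{O(\epsilon)}\prod_jN_j$ leaves. At most $n^{O(\epsilon)}\prod_{j\ne k}N_j$ of them have a given point in the interior of their $k$th side.*

These results combine to the main upper bound. Put
$$\chi_1(d)=\frac1{d+1},\qquad\chi_2(d)=\frac{8}{3d+9}.$$

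**Theorem 2 (Polynomial rate).** *Let $\beta\in\{1,2\}$ and $1\le d\le p$. For every $\epsilon>0$, uniformly in $M\ge1$ and $f\in\mathcal F_\beta(d,H)$,*
$$\mathbb E\|\hat f_M-f\|^2\lesssim n^{-\chi_\beta(d)+\epsilon}.$$

No number of trees improves the exponent.

**Theorem 3 (Sharpness).** *Let $\beta\in\{1,2\}$, $1\le d\le p$ and $H>0$. Let $X$ be uniform and $Y\in\{-1,1\}$. For every $\epsilon>0$ and all large $n$ there is an $f\in\mathcal F_\beta(d,H)$ with $|f|\le1/2$ such that, for every $M$,*
$$\mathbb E\|\hat f_M-f\|^2\ge n^{-\chi_\beta(d)-\epsilon}.$$

### 3.2 Convergence rates on linear and convex data

The same algorithm converges faster when the components are simpler.

**Theorem 4.** *For every $\epsilon>0$ the following bounds hold uniformly in $M$.*

*(a) If every $f_j$ is piecewise affine with finitely many pieces, continuous or not, then $\mathbb E\|\hat f_M-f\|^2\lesssim n^{-1+\epsilon}$. The constant also depends on the length of the shortest piece.*

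*(b) If $f\in\mathcal F_2(d,H)$ and every $f_j$ is convex or concave, then $\mathbb E\|\hat f_M-f\|^2\lesssim n^{-4/(d+4)+\epsilon}$.*

The proof is in Appendix B. Part (a) covers linear data without extra stopping rules. For $d=1$, part (b) has the exponent $4/5$ of univariate convex regression (Guntuboyina and Sen, 2015).

### 3.3 Feature sampling

For $q<p$ we follow Remark 1 of Raymaekers et al. (2025). After a CON fit the predictors are drawn again, and a node is final only when CON is best among the models on all $p$ predictors.

**Theorem 5.** *With this convention there is a $c>0$ such that $\mathbb E\|\hat f_M-f\|^2\lesssim n^{-c}$ for all $1\le q\le p$, all $M$ and all $f\in\mathcal F_1(p,H)$.*

**Remark 1.** The convention is needed. If $q<p$ and the first CON fit ends the recursion, the forest can be inconsistent under Conditions 1 and 2 for a step function of one predictor.

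Both statements are proved in Appendix C.

## 4 Conclusions

Under Conditions 1 and 2, the BIC rule alone gives RaFFLE a polynomial rate on all additive functions of bounded variation. When all predictors are tried, the exponent depends on the number of nonlinear components and not on $p$. The worst-case exponents are below the values $2/3$ and $4/5$ that additive trend filtering attains (Sadhanala and Tibshirani, 2019). The loss occurs already for $d=1$, because a single split barely detects an oscillation that fades out near the ends of a node.

We have not determined the exponent for $q<p$. Growing dimension and the clipping of intermediate predictions also remain open.

# Appendix

## A. Proofs for Section 3.1

### Proof of Lemma 1

Let $s>0$ and $|sh|\le b$. Given the data, the mean of $\exp(snP_nh)$ is $(n^{-1}\sum_ie^{sh_i})^n\le\exp\sum_i(e^{sh_i}-1)$. Since $\exp(e^z-1)\le1+z+C_bz^2$ for $|z|\le b$, Markov's inequality gives
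$$\mathbb P\big((P_n-P)h>C_bsPh^2+y\lambda/s\big)\le n^{-y}.\tag{2}$$

(a) A *grid box* is a box with corners in $n^{-1}\mathbb Z^p$. Apply (2) to $\pm\psi1_A$ for all grid boxes $A$, with $y=2p+2$ and $s=\min(s_0,\sqrt{\lambda/|A|})$ for a large constant $s_0$. Any box differs from a grid box by a subset of $2p$ grid boxes of volume $1/n$. Hence for each fixed $\zeta>0$, with probability $1-O(n^{-2})$, all boxes satisfy
$$\mathrm{disc}(S)\le C_\zeta\sqrt{\lambda|S|}+\zeta\lambda.\tag{3}$$
We include this in $\Omega$ for $\zeta=1$ and for $\zeta=\kappa/(8p)$.

Next apply (2) with $s=1$ to $h=(f-a)^21_A$. Here $A$ is a grid box, and $a$ runs through a $1/n$-net of the affine functions bounded by a constant on $A$. There are polynomially many such $h$, and $Ph^2\lesssim Ph$. As $\Pi_Tf$ is bounded, rounding $T$ inward gives the second claim.

(b) Rescale $S$ to the unit cube. Every monomial is then an average of indicators of boxes. So for polynomials $a$ of degree at most two,
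$$|(P_n-P)\psi a1_S|\lesssim\mathrm{disc}(S)\sup_S|a|.\tag{4}$$
Write $D=\mathrm{disc}(S)$. After division by $|S|$, the population normal equations have a well conditioned matrix and a right side of size $O(\omega)$. Passing to $P_n$ changes these by $O(D/|S|)$ and $O(\omega D/|S|)$.

If $D\le c|S|$, the norms are therefore equivalent and both differences in (b) are $O(\omega D/\sqrt{|S|})$. Otherwise both projections have norm $O(\omega\sqrt D)$. In either case the norms differ by $O(\omega\min(\sqrt D,D/\sqrt{|S|}))$. Now insert the bound on $D$, using the first term of the minimum if $|S|\le\lambda$ and the second otherwise.

(c) Divide each side of $R$ into $\lceil n^{4\eta}\rceil$ equal parts. In each of the loud boxes $S$, take a box that witnesses its loudness and round it inward to this subdivision. This removes at most $2p$ boxes of volume at most $n^{-\eta}(|S|+\lambda)$. By (3) we obtain disjoint rounded boxes $A_i$ and functions $\psi_i\in\pm\{1,Y,Y^2,\xi\}$ with
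$$(P_n-P)\psi_i1_{A_i}>\tfrac\kappa2\sqrt{\lambda(|A_i|+\lambda)}.$$
The function $h=\sum_i\psi_i1_{A_i}\sqrt{\lambda/(|A_i|+\lambda)}$ is bounded, has $Ph^2\lesssim m\lambda$, and satisfies $(P_n-P)h>\kappa m\lambda/2$. For a fixed choice of the $A_i$ and $\psi_i$, (2) with $s=c\kappa$ bounds the probability of this by $n^{-c'\kappa^2m}$. There are at most $(Cn^{8p\eta})^m$ choices, so it suffices that $(8p+2)\eta\le c'\kappa^2$. ∎

### Proof of Lemma 2

We first record an inequality for unbalanced splits. Let a large box $T$ be split into $S$ and $T'$ with $|S|\le|T|/2$. Let $W$ be the space of affine functions, or of affine functions of $x_j$. Suppose that $h$ equals some $a\in W$ on $T'$ and is $P_n$-orthogonal to $W$ on $T$. Then
$$\|a\|_{n,T'}^2=-P_nha1_S\le\|h\|_{n,S}\,P_n(S)^{1/2}\sup_T|a| .$$
Since $\sup_T|a|\lesssim\|a\|_{n,T'}/\sqrt{|T|}$, this gives
$$\|h\|_{n,T'}^2\lesssim\frac{|S|+\lambda}{|T|}\,\|h\|_{n,S}^2.\tag{5}$$

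A large node has $t\asymp n|T|$ cases. By (4) and Condition 2, $\|Y-\ell\|_{n,T}^2\asymp\omega^2|T|$. If primes refer to any available competitor, the selected model satisfies
$$\mathrm{RSS}\le\mathrm{RSS}'\,t^{\alpha(\nu'-\nu)/t}.\tag{6}$$
Suppose CON is not selected. Comparison with CON gives the first lower bound in (a). Comparison with LIN shows that the gain is at least that of every LIN fit, which gives the second. The gains on a path sum to at most $B^2$, so the cap of $n$ fits is never reached in a large node.

Whatever model is selected, (6) shows that its gain is at least that of any available model minus $C\omega^2\lambda$. This extends to unavailable PLIN fits. Indeed, each case has $P_n$-mass at most $\lambda$ by Lemma 1(a), so such a fit has a piece of volume $O(\lambda)$. Applying (5) to its difference from the LIN fit shows that it gains only $O(\omega^2\lambda)$ more than LIN. Lemma 1(b) now yields
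$$\|\phi\|_n\ge g\sqrt{|T|}-C\omega\sqrt\lambda.\tag{7}$$
For CON we have $\phi=0$, and then (1) gives $g^2|T|\lesssim\lambda$.

In a strong node, (1) gives $\omega\sqrt\lambda\lesssim\delta g\sqrt{|T|}$. By (7), CON is not selected and $g\sqrt{|T|}\le2B$. Moreover $\phi$ is within $C\omega\sqrt\lambda$ of $\sum_{T'}\hat\Pi^j_{T'}(Y-\ell)$ in $\|\cdot\|_n$. For LIN and PLIN the two are equal, and for PCON the squared distance is the difference of the gains. The remaining claims follow from (7) and Lemma 1(b). ∎

### Proof of Theorem 1

Put $F=\mathcal E+\lambda L$. We consider the non-CON fits in large nodes at or below the leaves of the pruning. Each has gain at least $c_0\lambda$ for some $c_0>0$.

By Lemma 1(b), $\|\hat\Pi_S\xi\|_n^2\lesssim\lambda$ for all boxes. Choose $\kappa$ so that this quantity is at most $c_0\lambda/8$ when $S$ is not loud. Take $\eta$ from Lemma 1(c), and let $m_0=\lceil(2p+2)/\eta\rceil$. We work on the event that $\Omega$ holds and no grid box contains $m_0$ loud boxes as in Lemma 1(c). Its probability is $1-O(n^{-2})$.

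*Step 1: few splits carry signal.* Let $U=\|\hat\Pi_T(Y-\ell)\|_n^2$. For a split into $T'$ and $T''$ let $Q=\hat\Pi_{T'}+\hat\Pi_{T''}-\hat\Pi_T$, and for LIN let $Q=0$. These are orthogonal projections with mutually orthogonal ranges. Bessel's inequality and Lemma 1(a) give $\sum\|Qf\|_n^2\lesssim F$. By Pythagoras, the values $U'$ in the children satisfy
$$\sum U'+\|\phi\|_n^2=U+\|QY\|_n^2.\tag{8}$$
Lemma 2(a) then gives $\sum U'\le(1-c)U+2\|Qf\|_n^2+C\lambda$. With $V=(U-C\lambda/c)_+$ this implies
$$\sum V'\le(1-c)V+2\|Qf\|_n^2 .$$
The values of $U$ in the large leaves of the pruning sum to $O(F)$ by Lemma 1(b). Summing over all the fits therefore gives $\sum V\lesssim F$.

*Mark* a split if $V>\lambda$ or $\|Qf\|_n^2>c_0\lambda/8$. There are $O(F/\lambda)$ marked splits.

*Step 2: runs of unmarked splits are short.* We show that, for some constant $K$, no path has $K$ successive unmarked splits of large nodes. LIN fits may occur in between, and they only decrease $U$. Suppose that $T_1\supset\dots\supset T_{K+1}$ is such a path. Put $S_k=T_k\setminus T_{k+1}$ and $s_k=|S_k|+\lambda$, and let $m$ be a large constant.

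Start with $s=2$ and all $K$ indices. If fewer than $m$ current indices have $s_k>sn^{-\eta}$, pass to the longest run of the other indices and replace $s$ by $sn^{-\eta}$. As $s_k\ge\lambda$, this happens at most $1/\eta+1$ times. So if $K$ is large in terms of $m$ and $\eta$, we reach a run in which all $s_k\le s$ and at least $m$ exceed $sn^{-\eta}$. End the run at the last of these. Call an index of the run *major* if $s_k>sn^{-2\eta}$, and *minor* otherwise.

The part of the first box that is removed during the run is a union of $2p$ slabs, one at each face. Each slab has volume at most $Ks$, and so lies in a grid box of volume at most $(K+1)s$. Each $S_k$ lies in one slab. Hence at most $2pm_0$ major indices have a loud $S_k$.

Let $\Xi_k=\|\hat\Pi_{T_k}\xi\|_n^2$ and $\Psi_k=U_k-2\Xi_k$. Then $|\Psi_k|\lesssim\lambda$ and $\|Q_k\xi\|_n^2=\|\hat\Pi_{S_k}\xi\|_n^2+\Xi_{k+1}-\Xi_k$. By (8),
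$$\Psi_{k+1}\le\Psi_k-\tfrac34c_0\lambda+2\|\hat\Pi_{S_k}\xi\|_n^2 .$$
So a major index lowers $\Psi$ by at least $c_0\lambda/2$ if $S_k$ is not loud, and raises it by at most $C\lambda$ otherwise.

For a minor index we have $s_k\le2n^{-\eta}|T_k|$, because $T_k$ contains the last piece of the run. By (5), both $Q_kY$ and $Q_k\xi$ have norm $o(\sqrt\lambda)$ on $T_{k+1}$. Also $\|\hat\Pi_{T_k}\xi\|_{n,S_k}^2\lesssim\lambda s_k/|T_k|=o(\lambda)$. Since $\hat\Pi_{T_{k+1}}=\hat\Pi_{T_k}+Q_k$ on $T_{k+1}$, we get $U_{k+1}\le U_k+o(\lambda)$ and $\Xi_{k+1}\ge\Xi_k-o(\lambda)$. Thus $\Psi$ rises by $o(\lambda)$.

Summing over the run bounds $m$ by a constant that does not depend on $K$. This is a contradiction when $m$ is large.

*Step 3: conclusion.* Each connected group of unmarked splits has fewer than $2^K$ members, and starts below a leaf of the pruning or a marked split. So $O(F/\lambda)$ large nodes are split.

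Stop the full tree at its first small nodes, which leaves $O(F/\lambda)$ leaves. A small leaf contributes $O(\tau)$ to the error because of clipping. A large leaf selects CON, and contributes at most $\|f-\Pi_Tf\|_T^2+C\lambda$ by (1) and Lemma 2(a). The terms $\|f-\Pi_Tf\|_T^2$ sum to at most $\mathcal E$. The total is $O(F\tau/\lambda)$. ∎

### Proof of Lemma 3

The definition of $g$ gives, for every end interval $J$,
$$|Pr1_{T_J}|\lesssim g\sqrt{|T||T_J|}.\tag{9}$$
Let $\mathrm{av}_j$ denote the Lebesgue average over all coordinates of $T$ except $x_j$, and put $\rho_j=\mathrm{av}_j\rho$.

(a), (b) Take any interval $J\subset I_k$ and let $\psi=1_J(x_k)$. Let $\sum_j\psi_j(x_j)$ be the projection of $\psi/\rho$ on the additive functions in $L^2(T,P)$. This norm is equivalent to the Lebesgue one, so the subspace is closed and the $\psi_j$ can be chosen with bounded mean squares. The normal equations, familiar from backfitting (Buja et al., 1989), read
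$$\rho_j\psi_j=\mathrm{av}_j\psi-\sum_{l\ne j}\mathrm{av}_j(\psi_l\rho).$$
The first term on the right is an indicator or a constant. The second is bounded and has a bounded derivative. So $\psi_j$ has bounded supremum and variation, and is a signed mixture of indicators of end intervals with bounded total weight. As $r$ is additive, (9) gives
$$\Big|\int_Tr\psi\,dx\Big|=\Big|\sum_jPr\psi_j1_T\Big|\lesssim g|T|.$$
The choice $J=I_k$ bounds $r_0$, and a general $J$ then gives the second claim of (a).

Next, $m_j-r_j=r_0+\sum_{k\ne j}\mathrm{av}_j(r_k\rho)/\rho_j$. The primitive $R_k$ of $r_k$ that vanishes at both ends of $I_k$ is $O(g|I_k|)$, and $\mathrm{av}_j(r_k\rho)=-\mathrm{av}_j(R_k\partial_k\rho)$. Since $\rho\in C^2$, this proves (b).

Finally, (9) says that $|\int_Jm_j\rho_j|\lesssim g\sqrt{|J||I_j|}$ for end intervals. Integrating by parts against $1/\rho_j$ and using (b) completes (a).

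(c) The set $T\setminus T'$ is a disjoint union of at most $2p$ boxes. Each has a side $j$ that is an end interval of length at most $\zeta|I_j|$. The function $a\rho$ has bounded supremum and variation in each variable. Integrate each $r_k$ by parts in $x_k$ and use (a). The term $k=j$ is $O(\sqrt\zeta g|T|)$, and the other terms and $r_0$ contribute $O(\zeta g|T|)$.

(d) Let $e^2$ be the mean square of $r_k$ on $I_k$, and $\mu=\mu_k(I_k)$. Integration by parts and (a) give $e^2\lesssim g\,\mathrm{TV}(r_k)$.

Cut $I_k$ into $N$ equal parts $J$. On each, $r_k$ is an affine function plus a remainder whose supremum and variation are at most $|J|^{\beta-1}\mu_k(J)$. The variation of an affine function on $J$ is at most a constant times its mean absolute value. Hence $\mathrm{TV}(r_k)\lesssim Ne+N^{1-\beta}\mu$.

If $\mu\le e$, the choice $N=1$ gives $e\lesssim g$. If $0<e<\mu$, the choice $N=\lceil(\mu/e)^{1/\beta}\rceil$ gives $e^2\lesssim g^{2\theta}\mu^{2/(\beta+1)}\lesssim(g^2\mu)^\theta$. ∎

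### Proof of Lemma 4

We need a uniform version of the theorem of Meshulam (1996) that iterated affine projections stay bounded. We prove it by induction on the number of subspaces, an approach also taken by Bauschke and Tung (2026).

*Claim. Let $e_1,\dots,e_p$ be unit vectors whose Gram matrix has eigenvalues at least $c>0$. Suppose that $y_{i+1}=y_i-\langle y_i,e_{j_i}\rangle e_{j_i}+b_ie_{j_i}$ with $|b_i|\le b$. Then $\|y_i\|\le\|y_0\|+Cb$, where $C$ depends only on $c$ and $p$.*

A sequence of steps that uses exactly $m$ of the vectors, with span $E$, acts as $y\mapsto Ay+w$ with $\|A\|\le1$, $AE\subset E$ and $w\in E$. We show that $\|A|_E\|\le\gamma_m<1$ and $\|w\|\le C_mb$. This is clear for $m=1$.

For $m>1$, cut the sequence into blocks that end as soon as all $m$ vectors have appeared, followed by an incomplete block. In a complete block let $E'$ be the span of the first $m-1$ vectors. Let $y\in E$ be a unit vector whose component in $E'$ has length $z$. The last vector is at distance at least $\sqrt c$ from $E'$. So the linear part of the block maps $y$ to a vector of length at most
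$$\min\Big(\sqrt{1-(1-\gamma_{m-1}^2)z^2},\ z+\sqrt{1-c}\Big)\le\gamma_m<1 .$$
Each block has an offset of length at most $(C_{m-1}+1)b$. Summing a geometric series proves the claim.

Now fix a small constant $\zeta>0$. Consider corrections $k<k'$ with $|T_{k'}|\ge(1-\zeta)|T_k|$. Let $T$ and $r$ belong to node $k$, and put $G=g_k\sqrt{|T|}$. We work in $L^2(T,P)$ with the affine functions $z_i=\Pi_Tf-\ell_i$. By (1), $\|z_k\|\lesssim G$.

For $k\le i<k'$, step $i$ adds to $\ell_i$ an element of a space $W_i$, which is $\mathrm{span}(1)$ or $\mathrm{span}(1,x_j)$. Afterwards $Y-\ell_{i+1}$ is $P_n$-orthogonal to $W_i$ on $T_{i+1}$. Take $a\in W_i$ with $\sup_T|a|\le1$, and write
$$\langle z_{i+1},a\rangle=P(Y-\ell_{i+1})a1_{T_{i+1}}+P(r-z_k+z_{i+1})a1_{T\setminus T_{i+1}}.$$
By (4) the first term is $O(\delta)(G+\|z_{i+1}\|)\sqrt{|T|}$. By Lemma 3(c) the second is $O(\sqrt\zeta)(G+\|z_{i+1}\|)\sqrt{|T|}$. With $\pi_i$ the projection on $W_i$, we therefore have
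$$z_{i+1}=z_i-\pi_iz_i+b_i,\qquad b_i\in W_i,\qquad\|b_i\|\lesssim\sqrt\zeta\,(G+\|z_{i+1}\|).$$

The constant component of $z_{i+1}$ is that of $b_i$. To the centered components we apply the claim, with $e_j$ the centered and normalized coordinates. This gives
$$\|z_i\|\le\|z_k-\pi_kz_k\|+C\max_l\|b_l\|\qquad(k<i\le k').$$
For small $\zeta$ it follows that $\max_l\|b_l\|\lesssim\sqrt\zeta G$. Since step $k$ is a correction, $\|\pi_kz_k\|\ge G/2-\|b_k\|\ge G/4$. Hence $\|z_{k'}\|\le(1-2c)\|z_k\|$ for a constant $c>0$.

Lemma 3(c) also gives $\|\Pi_{T_{k'}}(f-\Pi_Tf)\|\lesssim\sqrt\zeta G$, because $f-\Pi_Tf=r-z_k$ is orthogonal to the affine functions on $T$. Thus
$$\|\Pi_{T_{k'}}(f-\ell_{k'})\|\le(1-c)\|\Pi_{T_k}(f-\ell_k)\|,$$
and the norm on the right lies between $\sqrt\tau/4$ and $C$.

So there are $O(\log n)$ corrections while the volume stays within a factor $1-\zeta$. The large nodes of a path form $O(\log n)$ such stretches. ∎

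### Proof of Lemma 5

Fix $j$. The *knots* are the breakpoints of the approximation of $f_j$ and the multiples of $\delta$. An interval is *free* if it has no knot in its interior. In an internal node of $\mathcal T_*$ we have $g\ge g_*$, so by Lemma 3(b), $m_j$ is within $C\delta g$ of an affine function on every free subinterval of $I_j$.

A split of a nonfree interval is a *trim* if all its interior knots lie strictly on one side of the split point. We assign the trim to the nearest of these knots. We claim that on every path of $\mathcal T_*$:

1. there are $O(1)$ splits of predictor $j$ with $I_j$ free;
2. each knot is assigned $O(\log^2n)$ trims.

*Proof of 1.* Consider a fit on predictor $j$ with $I_j$ free. Let $s$ be the slope of the approximation of $f_j$ minus the $j$th slope of $\ell$. The empirical residuals have mean zero, so the mean of $r$ on $T$ is $O(\delta g)$ by Lemmas 1(b) and 2(b). Therefore $|m_j|\le|s||I_j|+C\delta g$, and Lemma 2(b) gives $g\lesssim|s||I_j|$.

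In a large child $T'$, the function $m_j-\phi$ is within $C\delta g$ of an affine function with the updated slope $s'$. By Lemma 2(b), $|s'||I_j'|\sqrt{|T'|}\lesssim\delta g\sqrt{|T|}$, that is,
$$|s'||I_j'|^{3/2}\lesssim\delta g\sqrt{|I_j|}.$$
Fits on other predictors change neither $s'$ nor $I_j'$. So $g\sqrt{|I_j|}$ shrinks by a factor $C\delta$ from one fit on predictor $j$ to the next. In strong nodes it lies between $\sqrt\tau$ and $C/\sqrt\tau$. This allows only $O(1/\epsilon)$ such fits.

*Proof of 2.* Let a trim cut off the end interval $J$, and let $D\supset J$ be the free end interval that reaches the assigned knot. Except possibly at the last such trim, the path continues into $T\setminus T_J$, and this child is large.

Since $\|\Pi^j_{T_D}r\|\le g\sqrt{|T|}$, the affine approximation of $m_j$ on $D$ is bounded by $Cg\sqrt{|I_j|/|D|}$. Consequently
$$\|\Pi^j_{T_J}r\|\lesssim\big(\sqrt{|J|/|D|}+\delta\big)g\sqrt{|T|}.$$
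If $|D|\le1/n$, the left side is also $O(\omega/\sqrt n)=O(\delta g\sqrt{|T|})$. So if $|J|\le c|D|$ or $|D|\le1/n$, nearly all the population gain lies in $T\setminus T_J$. By Lemma 2(b) the step is then a correction, and Lemma 4 applies. In the remaining trims, $|D|>1/n$ shrinks by a factor $1-c$. This happens $O(\log n)$ times on each side of the knot.

*Counting.* Consider any binary tree of subintervals of $[0,1]$ whose paths obey 1 and 2. The trims assigned to one knot lie on a single path. Any other split of a nonfree interval hits a knot or separates two consecutive knots, and each such event occurs only once. A free interval has $O(1)$ leaves below it. So the tree has $O((N_j+1/\delta)\log^2n)\le n^{2\epsilon}N_j$ leaves.

For a node of $\mathcal T_*$, let $\Phi_j$ be the largest number of leaves of an interval tree that continues the node's sequence of splits of predictor $j$ without violating 1 or 2. At a split of predictor $j$ we have $\Phi_j\ge\Phi_j'+\Phi_j''$, and the other $\Phi_l$ do not change. By induction, a node has at most $\prod_j\Phi_j$ leaves below it.

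At a split of predictor $k$, at most one child keeps a given point in the interior of its $k$th side. The same induction then gives the bound $\prod_{j\ne k}\Phi_j$. ∎

### Proof of Theorem 2

For each $N$, we can cut $[0,1]$ into at most $2N$ intervals of length at most $1/N$ and $\mu_j$-measure at most $H/N$. On each of them $f_j$ is within $HN^{-\beta}$ of an affine function. So Lemma 5 applies with $N_j\lesssim(\delta g_*)^{-1/\beta}$ for the nonaffine components, and with $N_j=1$ for the others. Choose
$$g_*=n^{-\beta/(2\beta+d-1)},\qquad\text{so that}\qquad n^{-1}g_*^{-(d-1)/\beta}=g_*^2.\tag{10}$$
The $L$ leaves of $\mathcal T_*$ then satisfy
$$\tau L\le n^{O(\epsilon)}g_*^{2-1/\beta},\qquad\tau\sum_T\mu_k(I_k)\le n^{O(\epsilon)}g_*^2 .$$
The second bound follows by integrating the last claim of Lemma 5 against $\mu_k$.

A large leaf has $g^2\le g_*^2+\tau/|T|$. Lemma 3(d) and Hölder's inequality give
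$$\mathcal E\lesssim g_*^{2\theta}+\tau L+\sum_k\Big(\tau\sum_T\mu_k(I_k)\Big)^\theta\le n^{O(\epsilon)}g_*^{2\theta},$$
where we used that $2-1/\beta\ge2\theta$.

Since $g_*^{2\theta}=n^{-\chi_\beta(d)}$ and $\epsilon$ is arbitrary, Theorem 1 gives the result for one tree. The exceptional event contributes $O(n^{-2})$. Jensen's inequality extends the bound to the forest. ∎

### Proof of Theorem 3

We use $d-1$ components that keep the tree splitting, and one that it fails to detect. Take $g_*$ from (10) and put $\Lambda=g_*^{(d-1)/\beta}=1/(ng_*^2)$.

By Lemma 2(a), a non-CON fit in a node with $n|T|\ge1/g_*$ gains at least $c_1\omega^2\lambda$, with $c_1$ independent of $\epsilon$. Choose $\kappa$ small in terms of $c_1$. Then choose an arbitrarily small $\eta$ for Lemma 1(c), with $n^\eta\le1/g_*$, and put $\gamma=\eta/d$. In this proof the auxiliary $\epsilon$ is much smaller than $\gamma$.

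*Step 1: the function.* Define $N$ by $N^{-\beta-1}=n^{-\gamma/4}g_*$. Let $f=\sum_{j<d}w(x_j)+v(x_d)$, where
$$w(x)=\frac{c_2}{\log n}\sum_{i=0}^{\lceil\log n\rceil}16^{-i\beta}\cos(16^ix),\qquad v(x)=c_2N^{-\beta-1}\frac{d}{dx}\big(x(1-x)\sin Nx\big).$$
For a small constant $c_2$ we have $f\in\mathcal F_\beta(d,H)$ and $|f|\le1/2$. Also $\int v=0$ and $\|v\|\asymp N^{-\beta}=n^{-\gamma\theta/4}g_*^\theta$. If $I_d=[0,1]$ and $J$ is an end interval, integration by parts gives
$$\|\Pi^d_{T_J}v\|\lesssim n^{-\gamma/4}g_*\sqrt{|T_J|}.\tag{11}$$

*Step 2: the tree without predictor $d$.* Let $\mathcal T^\circ$ follow the actual tree until predictor $d$ is selected, and from there on use only the other predictors. It is a PILOT tree for the data without that predictor, whose regression function is $f-v$. Let $g^\circ$ and $\mathcal T_*^\circ$ refer to this reduced problem. If $p=1$, both trees consist of the root and the conclusions of this step are trivial.

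We claim that in every large node of $\mathcal T^\circ$,
$$|I_j|^\beta\lesssim g^\circ\log n\qquad(j<d).\tag{12}$$
Take the smallest $k$ such that $s=\pi16^{-k}\le|I_j|/5$. Choose $x_0$ with $|\sin(16^kx_0)|=1$ and $[x_0-2s,x_0+2s]\subset I_j$. Consider the fourth central difference, with step $s$ at $x_0$, of a primitive of $w$. It multiplies the $i$th term by $16\sin^4(16^is/2)$, which vanishes for $i>k$. Relative to the term $i=k$, the terms $i<k$ sum to at most $(\pi/2)^4/15<1/2$. So the difference has absolute value at least $c|I_j|^{\beta+1}/\log n$. Fourth differences annihilate quadratics, so by Lemma 3(a) it is also $O(g^\circ|I_j|)$. This proves (12).

On $I_j$ the function $w$ is within $C|I_j|^\beta$ of an affine function. By Lemma 3(a) and (12), the reduced residual of a large node therefore has squared norm $O((g^\circ\log n)^2|T|)$. Lemma 5 shows that $\mathcal T_*^\circ$ has $L\le n^{O(\epsilon)}/\Lambda$ leaves, and hence $\mathcal E\le n^{O(\epsilon)}g_*^2$. By Theorem 1, $\mathcal T^\circ$ splits at most $n^{O(\epsilon)}/\Lambda$ large nodes.

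Call a node *thin* if $|T|<n^{-\gamma}\Lambda$. By this count, the thin nodes cover a volume of at most $n^{-\gamma+O(\epsilon)}$.

A leaf of $\mathcal T_*^\circ$ that is not thin is large, and has $(g^\circ)^2\le g_*^2+\tau/|T|$. By (12), this leaf and its descendants satisfy
$$|I_j|\le n^\gamma g_*^{1/\beta}\quad(j<d),\qquad|T|\le n^{O(\epsilon)}\Lambda.\tag{13}$$
For the second bound, note that $|T|\ge\Lambda$ forces $g^\circ\le n^{O(\epsilon)}g_*$, and use $|T|\le\prod_{j<d}|I_j|$.

*Step 3: predictor $d$ is rarely selected.* Let $\mathcal B$ be the union of the nodes where the actual tree selects predictor $d$ for the first time on their path. These are nodes of $\mathcal T^\circ$, and by uniformity $\Pi^d_{T_J}r=1_{T_J}\Pi_T^0r+\Pi^d_{T_J}v$ in them.

Such a node is not internal in $\mathcal T_*^\circ$. Otherwise it would be strong with $g\ge g^\circ\ge g_*$. Lemma 1(b) and (11) would then give $\|\Pi^d_{T_J}r\|=o(g\sqrt{|T|})$ for all end intervals, contradicting Lemma 2(b).

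So if the node is not thin, it satisfies (13), and the right side of (11) is $o(\sqrt\lambda)$. If neither $T$ nor a child were loud, Lemma 1(b) would bound the gain by $C\kappa\omega^2\lambda<c_1\omega^2\lambda$. Hence $T_J$ is loud for some end interval $J$ of predictor $d$, possibly $J=[0,1]$.

Fix a point $x$. Consider the boxes $R$ of points $y$ with $|y_j-x_j|\le n^\gamma g_*^{1/\beta}$ for $j<d$, and with $y_d$ in an end interval of length $2^{-i}$, where $0\le i\le\lceil\log_2n\rceil$. If $x\in T$, one of these $O(\log n)$ nonrandom boxes contains $T_J$ and has $|T_J|+\lambda\ge n^{-3\eta}|R|$. By Lemma 1(c) with $m=1$, this has probability $O(n^{-\eta}\log n)$. Together with the thin nodes, we get $\mathbb E|\mathcal B|\le n^{-\gamma+O(\epsilon)}$.

*Step 4: the bias survives averaging.* The set $\mathcal B$ is a cylinder in direction $d$, and outside it $\hat f$ does not depend on $x_d$. By Cauchy–Schwarz and Theorem 2,
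$$\mathbb E\langle f-\hat f,v\rangle\ge(1-\mathbb E|\mathcal B|)\|v\|^2-\|v\|\sqrt{\mathbb E|\mathcal B|\;\mathbb E\|f-\hat f\|^2}\ge\tfrac12\|v\|^2,$$
since the square root is at most $n^{-\gamma/2+O(\epsilon)}g_*^\theta=o(\|v\|)$. By linearity the same lower bound holds for $\hat f_M$. Therefore
$$\mathbb E\|f-\hat f_M\|^2\ge\|v\|^2/4\gtrsim n^{-\chi_\beta(d)-\gamma/2},$$
and $\gamma$ is arbitrarily small. ∎

## B. Proofs for Section 3.2

### Proof of Theorem 4

(a) In a node, let $J$ be the intersection of $I_k$ with a piece of $f_k$. It is an end interval or has length at least a constant. In both cases Lemma 3(a) bounds the integrals of $r_k$ over the two halves of $J$ by $Cg\sqrt{|J||I_k|}$. As $r_k$ is affine on $J$, we get $\int_Jr_k^2\lesssim g^2|I_k|$. Hence $\|r\|_T^2\lesssim g^2|T|$.

Take $g_*=n^{-1/2}$. Lemma 5 with bounded $N_j$ gives $L\le n^{O(\epsilon)}$, and so $\mathcal E\lesssim g_*^2+\tau L\le n^{-1+O(\epsilon)}$.

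(b) Take $g_*=n^{-2/(d+4)}$. Lemma 5 gives $\tau L\le n^{-1+O(\epsilon)}g_*^{-d/2}=n^{O(\epsilon)}g_*^2$. In a large leaf of $\mathcal T_*$ we have $g\le1$, so $r_k$ is bounded. By symmetry suppose that it is convex.

At distance $y$ from the nearer end of $I_k$, the value of $r_k$ is at most its mean over the end interval of length $2y$. By Lemma 3(a) this mean is $O(g\sqrt{|I_k|/y})$. In the other direction, averaging $r_k(x)\ge2r_k((x+x')/2)-r_k(x')$ over $x'\in I_k$ gives $r_k\ge-Cg$.

Integrating these bounds, and using boundedness for $y<|I_k|/n$, gives $\|r\|_T^2\lesssim|T|(g^2\log n+1/n)$. Hence $\mathcal E\le n^{O(\epsilon)}g_*^2$.

In both parts, Theorem 1 and Jensen's inequality finish the proof. ∎

## C. Proofs for Section 3.3

### Proof of Theorem 5

Take $\epsilon=2^{-p-4}$. In a large final leaf, CON is best among all models, so $g\lesssim\delta$ by Lemma 2(a). By Lemma 3(d), these leaves contribute $O(\delta)$ to the error. It remains to show that a typical point never enters a small node.

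*Step 1: splits without signal.* Let a large node be split on predictor $j$, with $T_J$ one of the children. Let $\ell^*$ be $\ell$ plus the LIN fit on this predictor. In this step $r$, $m_j$ and $\omega$ refer to $(T,\ell^*)$, and $Z=Y-\ell^*$. For an end interval $D$, the excess gain of PLIN over LIN is
$$\Delta(D)=\|\hat\Pi^j_{T_D}Z\|_n^2+\|\hat\Pi^j_{T\setminus T_D}Z\|_n^2 .$$
The selected model is best among those on predictor $j$. As in the proof of Lemma 2, (5) and (6) give
$$\Delta(J)\gtrsim\omega^2\lambda,\qquad\Delta(D)\le\Delta(J)+C\omega^2\lambda.\tag{14}$$

Put $h=\delta/\sqrt{n|T|}$, and call $D$ *flat* if $|D|+\mu_j(D)\le h$. By Lemma 3(b), $m_j$ is within $C\omega h$ of an affine function on a flat interval. This remainder has norm $o(\omega\sqrt\lambda)$. For small $\kappa$ there are two consequences.

(i) *If $I_j$ is flat, then $T$ or a child is loud.* Suppose not. Since $\hat\Pi_T^jZ=0$, Lemma 1(b) gives $\|m_j\|_T\lesssim\omega\sqrt{\kappa\lambda}$. Applied to the children, it then gives $\Delta(J)\lesssim\kappa\omega^2\lambda$, contradicting (14).

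(ii) *If $J$ lies in a flat end interval $D$ and $|J|\le\delta|D|$, then $T_J$ is loud.* Flatness, Lemma 1(b) and (14) give
$$\|\Pi^j_{T_J}r\|\lesssim\sqrt\delta\,\|\Pi^j_{T_D}r\|+o(\omega\sqrt\lambda)=o\big(\sqrt{\Delta(J)}\big).$$
By (5), $\Delta(J)\le2\|\hat\Pi^j_{T_J}Z\|_n^2$. If $T_J$ were not loud, we would again get $\Delta(J)\lesssim\kappa\omega^2\lambda$.

*Step 2: typical points.* Let $\mathcal L$ be the union of all loud boxes, and take $\eta$ from Lemma 1(c). Call $x$ *typical* if:

- $x\notin\mathcal L$;
- $|\mathcal L\cap T|\le n^{-\eta/2}|T|$ for every large box $T\ni x$;
- $|D|+\mu_j(D)\le|D|/\delta$ for every $j$ and every interval $D\ni x_j$.

Consider the $O(\log^pn)$ boxes $R=[0,1]^p\cap\prod_j[x_j-2^{-i_j},x_j+2^{-i_j}]$ with $0\le i_j\le\lceil\log_2n\rceil$. Every box $S\ni x$ lies in one of them with $|R|\lesssim|S|+\lambda$. By Lemma 1(c), the first requirement fails with probability $O(n^{-\eta}\log^pn)$. Markov's inequality for the volumes $|\mathcal L\cap R|$ then shows that the second fails with probability $O(n^{-\eta/2}\log^{2p}n)$. By the Hardy–Littlewood maximal inequality, the third fails on a set of volume $O(\delta)$. So the atypical points have expected volume $O(n^{-c})$.

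*Step 3: the path of a typical point.* Follow $x$ to its leaf or to its first small node. At a split of predictor $j$, let $J$ be the piece that contains $x_j$. Call the split *coarse* if $|J|\ge\delta^2h$.

Suppose it is not coarse. Every interval around $x_j$ of length at most $|J|/\delta$ is then flat. As $T_J$ is not loud, (ii) excludes $|J|\le\delta|I_j|$. So $I_j$ is flat, and by (i) the discarded child is loud.

Group the noncoarse splits by $\lfloor\log_2|T|\rfloor$. Within a group, the discarded children are disjoint subsets of $\mathcal L$, so their relative volumes sum to at most $2n^{-\eta/2}$. All noncoarse splits together therefore reduce the volume by a factor of at most two.

Let $\pi_j$ be the product of the ratios $|J|/|I_j|$ over the coarse splits of predictor $j$. Number the predictors in the order of their last coarse split, starting with those that have none. Put $t_j=n\pi_1\cdots\pi_j$. At the last coarse split of predictor $j$ we have $n|T|\le t_{j-1}$, and so $\pi_j\ge|J|\ge\delta^3t_{j-1}^{-1/2}$. Hence $t_j\ge\delta^3\sqrt{t_{j-1}}$ for all $j$, and $t_p\ge\delta^6n^{2^{-p}}$.

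The last node thus has volume at least $t_p/(2n)>\tau$, so it is a large final leaf. Clipping bounds the error at the atypical points, and Jensen's inequality passes to the forest. ∎

### Proof of Remark 1

Let $X$ be uniform, $Y\in\{-1,1\}$ and $B=1$. Put $s(x)=\mathrm{sign}(x_1-\frac12)$ and $f=(1-\frac1{2p})s$. With probability at least $1/p$ the root does not draw predictor 1.

Apply Lemma 1(c) to the slabs of dyadic width at the faces of the cube. With probability tending to one, no box $T_J$ at the root, with $J$ an end interval, is loud. By Lemma 1(b), every fit on another predictor then gains $O(\kappa\lambda)$. For small $\kappa$, (6) shows that CON is selected, so the tree is constant.

Therefore $\mathbb E\langle\hat f_M,s\rangle\le1-1/p+o(1)$, whereas $\langle f,s\rangle=1-1/(2p)$. The risk is at least $1/(4p^2)-o(1)$. ∎
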